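# A Short Proof of the ν-Property for Image Reconstruction by Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tsuda and Rätsch restore occluded images with a linear program that penalizes both the size of the correction and its variation between neighboring pixels. Their main theorem bounds the parameter ν from both sides by the area and boundary length of the corrected region, provided that the optimal tolerance is positive. One of the two bounds also needs a small variation weight λ. We give a short, self-contained proof in which the triangle inequality replaces their auxiliary lemma and their recount of boundary points. The proof lowers the error constant from 2 to $1+\lambda|G|$ for all $\lambda\le 1/(2+|G|)$, where $|G|$ is the largest number of neighbors of a pixel. Examples show that neither the constant nor this range can be improved in general. They also show that a strict inequality in the original statement must be read as non-strict in one degenerate case.

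**Index Terms**—Image reconstruction, block noise, linear programming, ν-trick, seminorm.

## I. INTRODUCTION

A regularization parameter is easier to choose when it counts something. In quantile regression, the quantile level controls the fraction of negative residuals [3]. In ν-SVMs, the parameter ν bounds the fractions of errors and of support vectors [4], and the same device has been used in boosting [5]. Tsuda and Rätsch [1], [2] brought this ν-trick to image denoising, where ν controls how many pixels a linear program (LP) changes. To handle occlusions that form blocks, they added a penalty on differences between neighboring corrections. Their main theorem [1, Proposition 2] says that ν then controls a weighted sum of area and boundary length.

The only proof we know is the one in [1]. It widens and narrows the tolerance of the LP and compares objective values. The difficulty lies in the narrowing step. There, a lemma first determines which constraint is active at each changed pixel. The boundary points are then counted again, because narrowing makes further pixels change.

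This paper keeps the widening and narrowing, and removes both of these steps. We choose the narrowing direction from the signs of the residuals, so that it is feasible without any lemma. The neighbor penalty is a seminorm, so one use of the triangle inequality bounds the cost of this direction. The result is an inequality valid for every λ, and the restriction on λ simply makes its last term nonpositive. The proof uses no duality and no external result.

Some ingredients are taken from earlier work. Our widening step uses the perturbation of [1]. We treat it as soft-thresholding, whose compatibility with neighbor differences is familiar from the fused lasso [6]. The observation that one pixel affects at most $|G|+1$ penalty terms also appears in [1], inside the proof of its lemma.

## II. DENOISING BY LINEAR PROGRAMMING

### A. The Linear Program

Let $\mathbf x\in\mathbb R^N$ be an image and let $\mathbf t_1,\dots,\mathbf t_J\in\mathbb R^N$ be templates. Each pixel $n$ has a nonempty set of neighbors $G(n)$, with $m\in G(n)$ if and only if $n\in G(m)$. (Nonemptiness is implicit in [1], where minima and maxima are taken over $G(n)$.) Put $|G|=\max_n|G(n)|$. For $\nu>0$ and $0\le\lambda\le1$, the LP is

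$$
\begin{aligned}
\min_{\alpha,\beta,\gamma,\epsilon}\quad&\frac{\lambda}{N}\sum_n\gamma_n+\frac{1-\lambda}{N}\sum_n|\alpha_n|+\nu\epsilon\\
\text{s.t.}\quad&|r_n|\le\epsilon,\qquad|\alpha_n-\alpha_m|\le\gamma_n\quad\text{for all } n \text{ and all } m\in G(n),
\end{aligned}
\tag{1}
$$

where $\mathbf r=\mathbf x+\alpha-\sum_j\beta_j\mathbf t_j$ is the residual. The restored image is $\mathbf x+\alpha$.

To eliminate $\gamma$, define for $a\in\mathbb R^N$

$$
\Gamma_n(a)=\max_{m\in G(n)}|a_n-a_m|,\qquad V(a)=\sum_n\Gamma_n(a),\qquad R(a)=(1-\lambda)\|a\|_1+\lambda V(a).
$$

Every optimal solution of (1) then minimizes

$$
R(\alpha)+\nu N\epsilon\qquad\text{subject to}\qquad\|\mathbf r\|_\infty\le\epsilon. \tag{2}
$$

Conversely, a minimizer of (2) solves (1) with $\gamma_n=\Gamma_n(\alpha)$.

### B. Area and Boundary Scores

We use the counts of [1]. A pixel is *updated* if $\alpha_n\ne0$, and *crucial* if $\alpha_n=0$ and $|r_n|=\epsilon$. The numbers of such pixels are $N_p$ and $N_c$.

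The score $S^-$ gives

- one point to each *outer boundary point*, where $\alpha_n=0$ and some neighbor is updated;
- one point to each *single pixel change*, where $\alpha_n\neq0$ and no neighbor is updated;
- two points to each *single inversion point*, where $\alpha_n\alpha_m\le0$ for all $m\in G(n)$, strictly for at least one $m$.

The score $S^+$ gives

- one point to each outer boundary point;
- one point to each *inner boundary point*, where $\alpha_n\ne0$ and some neighbor is not updated;
- two points to each *inversion point*, where $\alpha_n\alpha_m<0$ for some $m\in G(n)$.

## III. THE ν-TRICK FOR BLOCK NOISE

### A. Preliminaries

Each $\Gamma_n$ is a maximum of absolute values of linear forms, so $V$ is a seminorm. Also $\Gamma_n(h)\le|h_n|+\sum_{m\in G(n)}|h_m|$. Summing over $n$ and using the symmetry of $G$ gives

$$
V(h)\le(|G|+1)\|h\|_1\qquad\text{for all }h\in\mathbb R^N. \tag{3}
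$$

Let $s_n=\operatorname{sign}(\alpha_n)\in\{-1,0,1\}$. The value $\Gamma_n(s)$ is 0, 1 or 2. It can be 1 only at an inner or outer boundary point, and 2 only at an inversion point. Hence

$$
V(s)\le S^+. \tag{4}
$$

### B. The ν-Property

*Proposition 1:* Every optimal solution of (1) with $\epsilon>0$ has the following properties.

1) For every $\lambda\in[0,1]$,
$$
(1-\lambda)N_p+\lambda S^-\le\nu N. \tag{5}
$$

2) If $\lambda\le\frac1{2+|G|}$, then
$$
(1-\lambda)N_p+\lambda S^+\ \ge\ \nu N-(1+\lambda|G|)N_c\ \ge\ \nu N-2N_c. \tag{6}
$$
The left side is strictly greater than $\nu N-2N_c$ if $N_c\ge1$, or if no optimal solution has a smaller $\epsilon$. In particular, this holds if the optimum is unique.

This contains Proposition 2 of [1]. At $\lambda=0$ it gives $\nu N-N_c\le N_p\le\nu N$, which is Proposition 1 of [1]. One point needs care. In [1], the second bound is worded as "not smaller than" but displayed with ">". The strict form is false in general when $N_c=0$ (Section IV-A), so some qualification like the one above is necessary.

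*Proof:* Keep $\beta$ fixed. Choose $0<\delta<\epsilon$ so small that $\delta<|\alpha_n|$ whenever $\alpha_n\ne0$, and $|r_n|\le\epsilon-2\delta$ whenever $|r_n|<\epsilon$.

*First part.* The pair $(\alpha-\delta s,\ \epsilon+\delta)$ is feasible for (2), so optimality gives

$$
R(\alpha)-R(\alpha-\delta s)\le\nu N\delta .
$$

Passing from $\alpha$ to $\alpha-\delta s$ lowers the $\ell_1$-norm by $\delta N_p$. It applies the 1-Lipschitz map $u\mapsto\operatorname{sign}(u)\max(|u|-\delta,0)$ to every coordinate, so no $\Gamma_n$ increases. A pixel counted in $S^-$ has $\alpha_n\alpha_m\le0$ for all $m\in G(n)$. At such a pixel,

$$
\Gamma_n(\alpha)=|\alpha_n|+\max_{m\in G(n)}|\alpha_m| ,
$$

and the same formula holds for $\alpha-\delta s$, since no sign changes. Each nonzero term on the right drops by $\delta$, and the number of nonzero terms is the pixel's contribution to $S^-$. Thus $V$ drops by at least $\delta S^-$, which proves (5).

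*Second part.* Define

$$
d_n=\begin{cases}-\operatorname{sign}(r_n)&\text{if }|r_n|=\epsilon,\\ s_n&\text{otherwise.}\end{cases}
$$

By the choice of $\delta$, the pair $(\alpha+\delta d,\ \epsilon-\delta)$ is feasible for (2). Hence

$$
\nu N\delta\le R(\alpha+\delta d)-R(\alpha). \tag{7}
$$

The vector $d$ differs from $s$ only at the $N_c$ crucial pixels and at the updated pixels with $d_n=-s_n$. Let $N_w$ be the number of the latter. Then $\|d-s\|_1=N_c+2N_w$ and

$$
\|\alpha+\delta d\|_1-\|\alpha\|_1=\delta\,(N_p+N_c-2N_w).
$$

By the triangle inequality, (3) and (4),

$$
V(\alpha+\delta d)-V(\alpha)\le\delta V(s)+\delta V(d-s)\le\delta\,\big[S^++(|G|+1)(N_c+2N_w)\big].
$$

Substituting these two relations into (7) gives, for every $\lambda\in[0,1]$,

$$
\nu N\le(1-\lambda)N_p+\lambda S^++(1+\lambda|G|)N_c+2\big(\lambda(2+|G|)-1\big)N_w. \tag{8}
$$

If $\lambda\le1/(2+|G|)$, the last term is nonpositive and $1+\lambda|G|<2$. This proves (6), and the second inequality in (6) is strict when $N_c\ge1$. If no optimal solution has a smaller $\epsilon$, then (7) is strict, and so is the first inequality in (6). ∎

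## IV. SHARPNESS OF THE BOUNDS

The two examples below are not needed for the proof. They work for any neighborhood relation with $n\notin G(n)$ for all $n$, including the 4-neighbor grid. Fix a pixel $k$ with $|G(k)|=|G|$, and let $e_k$ be its unit vector. Then $V(e_k)=|G|+1$.

### A. The Constant and the Strict Inequality

Let $\lambda\le1/(2+|G|)$, $\mathbf x=e_k$ and $\nu N=1+\lambda|G|$. Take any templates that vanish at $k$. For a feasible point of (2), write $\alpha=\alpha_ke_k+h$ with $h_k=0$. By the triangle inequality and (3),

$$
R(\alpha)\ge(1-\lambda)(|\alpha_k|+\|h\|_1)+\lambda(|G|+1)(|\alpha_k|-\|h\|_1)\ge\nu N|\alpha_k| .
$$

The constraint at $k$ gives $|\alpha_k|+\epsilon\ge1$, so the objective is at least $\nu N$. This value is attained by $\alpha=-(1-\epsilon)e_k$ and $\beta=0$, for every $\epsilon\in(0,1]$.

For $\epsilon<1$ we have $N_p=1$, $N_c=0$ and $S^-=S^+=|G|+1$. Equality then holds in (5) and throughout (6), so the strict inequality displayed in [1] fails.

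For $\epsilon=1$ we have $N_p=S^+=0$ and $N_c=1$. The first inequality in (6) is then an equality, so the constant $1+\lambda|G|$ cannot be lowered.

### B. The Range of λ

Let $1/(2+|G|)<\lambda<1$, fix $l\in G(k)$, and define $z\in\mathbb R^N$ by

$$
\langle z,a\rangle=(1-\lambda)\sum_na_n+\lambda(a_l-a_k)+\lambda\sum_{m\in G(k)}(a_m-a_k).
$$

Since $a_l-a_k\le\Gamma_k(a)$ and $a_m-a_k\le\Gamma_m(a)$ for $m\in G(k)$, we have $\langle z,a\rangle\le R(a)$ for all $a$. Equality holds at $\alpha^*=2\cdot\mathbf 1-e_k$, where $\mathbf 1$ is the all-ones vector. The entries of $z$ sum to $(1-\lambda)N$, and $z_k=1-\lambda(2+|G|)$ is negative. Therefore $\|z\|_1>(1-\lambda)N$.

Take $\nu N=\|z\|_1$, $\mathbf x=-\alpha^*-\operatorname{sign}(z)$, and any templates orthogonal to $z$. Every feasible point of (2) satisfies

$$
R(\alpha)+\nu N\epsilon\ge\langle z,\alpha\rangle-\langle z,\mathbf r\rangle=-\langle z,\mathbf x\rangle .
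$$

Equality holds at the feasible point $(\alpha,\beta,\epsilon)=(\alpha^*,0,1)$, which is therefore optimal. All entries of $\alpha^*$ are positive, so $N_p=N$ and $N_c=S^+=0$. Thus

$$
(1-\lambda)N_p+\lambda S^+=(1-\lambda)N<\nu N,
$$

and (6) fails whatever constant multiplies $N_c$.

## V. CONCLUDING REMARKS

We have derived the ν-property of the block-noise LP from two feasible points and the triangle inequality. It is remarked in [1] that the condition on λ can be relaxed. Proposition 1 adds the endpoint $\lambda=1/(2+|G|)$, and Section IV-B shows that for arbitrary images and templates one cannot go further without changing the bound. Beyond the endpoint, (8) still holds. Its extra term involves only the updated pixels whose residual has magnitude $\epsilon$ and the same sign as their correction.
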